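# The ball of convergence of projected Newton steps in a maximum-norm trust region

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method for box-constrained equations is studied when each direction is projected onto the intersection of the box with an $\ell_\infty$ trust region. The Jacobian is assumed nonsingular at a solution $x^*$ and Hölder continuous in the Euclidean norm, with exponent $\nu$ and affine invariant constant $\omega$. For the iteration that takes all of these steps, we find the exact order, in the dimension $n$, of the largest value of $\omega\|x^0-x^*\|^\nu$ that guarantees convergence to $x^*$. It is $(\log n)^{-(1-\nu)/2}$ if the ratios of the trust-region radii are bounded by a fixed constant. For arbitrary radii with divergent sum, it is $(\log n)^{-1/2}$ if $\nu<1$, and of order one if $\nu=1$. The example with bounded ratios is also a run of Kimiaei's nonmonotone projected Newton method, whenever its initial radius does not exceed its maximal radius. For $\nu<1$, the local convergence theorem of that method therefore cannot be extended to any fixed fraction of Newton's ball.

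**Keywords** Nonlinear equations · Box constraints · Newton's method · Trust-region method · Radius of convergence · Hölder continuity

**Mathematics Subject Classification** 65H10 · 90C30 · 65K05

## 1 Introduction

Let $\Omega:=\{x\in\mathbb R^n\mid l\le x\le u\}$ be a box, possibly with infinite bounds. Let $F$ be a continuously differentiable map from a neighbourhood of $\Omega$ into $\mathbb R^n$, with Jacobian $J$. Our subject is the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1}$$

Trust-region methods for (1) often use the maximum norm, because the admissible steps then form another box,
$$\Omega_k:=\{d\mid x^k+d\in\Omega,\ \|d\|_\infty\le\Delta_k\}.$$
The Newton direction can be made admissible by truncating each of its components. This gives the *projected Newton iteration*

$$x^{k+1}=x^k+P_{\Omega_k}\big(-J(x^k)^{-1}F(x^k)\big). \tag{2}$$

The step was used by Ulbrich [11]. It is the basis of Algorithm 3 of Kimiaei [6], which performed best among the eleven solvers compared there. By [6, Theorem 4], that algorithm converges superlinearly near a solution $x^*$ with nonsingular Jacobian. The proof works in a neighbourhood so small that the trust region is inactive. We ask how far this neighbourhood can be enlarged.

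The benchmark is Newton's ball of convergence. Suppose that

$$\|J(x^*)^{-1}(J(x)-J(y))\|\le\omega\|x-y\|^\nu \tag{3}$$

with $0<\nu\le1$. Then Newton's method converges to $x^*$ whenever $\omega\|x^0-x^*\|^\nu<(1+\nu)/(2+\nu)$. This is due to Rheinboldt [8] and Traub and Woźniakowski [10] for $\nu=1$; see [2, 5] for the Hölder case. The bound does not depend on $n$. It rests on the fact that the Newton point is closer to $x^*$ than the current iterate. That property survives damping and projection onto $\Omega$, and inexact projections are treated in [3].

The property does not survive componentwise truncation. A step of small maximum norm leaves the large components of the error almost unchanged, while it can create very many small ones. That non-Euclidean trust-region steps can increase the distance to a solution has also been observed in convex minimization [4, 9]. We know of no earlier sharp estimate for the ball of convergence of (2) with an active trust region.

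Write $L_n:=1+\ln n$. We show that the largest value of $\omega\|x^0-x^*\|^\nu$ that guarantees convergence of (2) to $x^*$ has the following order, for fixed $\nu$ and $\Lambda$.

| Radii | $0<\nu<1$ | $\nu=1$ |
|---|---|---|
| $\sup\Delta_k/\inf\Delta_k\le\Lambda<\infty$ | $L_n^{-(1-\nu)/2}$ | $1$ |
| arbitrary, with $\sum\Delta_k=\infty$ | $L_n^{-1/2}$ | $1$ |

Thus a Lipschitz Jacobian gives a ball independent of the dimension, the box and the radii, and no smaller Hölder exponent does.

The example for the first row is realized by [6, Algorithm 3] itself, with its own acceptance test and radius rule, provided that $\Delta_0\le\Delta_{\max}$. Every step decreases $\|F\|$, yet the run ends at a different solution, while Newton's method from the same point converges to $x^*$. Our positive results concern runs that consist of the steps (2). They do not cover the Cauchy-type steps that [6] tries after a rejection.

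Three of our devices are familiar from other settings. We compare the iteration with a frozen model on a geometric sequence of scales, as in Campanato's method in regularity theory. We use the bisection argument of Rademacher and Menshov for maximal inequalities, cf. [7]. In the examples we first prescribe the iterates and then interpolate a function, as in [1].

Section 2 fixes the setting and proves a comparison inequality. Section 3 contains the convergence theorems. The examples and the main results are in Sect. 4, and Sect. 5 lists some open points.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $P_X$ is the Euclidean projection onto $X$. We write $\operatorname{clip}_\tau$ for the projection onto $[-\tau,\tau]^n$, and $s_+:=\max\{s,0\}$. The indicator vector of an index set $G$ is $\mathbf 1_G$. Finally, $t_k:=\Delta_0+\dots+\Delta_{k-1}$ is called the *time* of iterate $k$.

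## 2 Projected Newton iteration

We define the quantity to be estimated in Sect. 2.1 and collect three lemmas in Sect. 2.2.

### 2.1 Setting

**Assumption 1** The point $x^*$ solves (1), $J(x^*)$ is nonsingular, and (3) holds for all $x,y\in\Omega$ with some $\omega>0$ and $\nu\in(0,1]$.

**Definition 1** Let $1\le\Lambda\le\infty$. Positive radii are *$\Lambda$-admissible* if $\sum\Delta_k=\infty$ and $\Delta_k\le\Lambda\Delta_{k'}$ for all $k,k'$. We denote by $\delta^*(n,\nu,\Lambda)$ the supremum of all $\delta\ge0$ with the following property. For every problem in dimension $n$ that satisfies Assumption 1, all $\Lambda$-admissible radii, and every $x^0\in\Omega$ with $\omega\|x^0-x^*\|^\nu\le\delta$, iteration (2) is well defined and converges to $x^*$.

We need only three facts about [6, Algorithm 3]. Let $f:=\frac12\|F\|^2$ and $q_k(d):=\frac12\|F(x^k)+J(x^k)d\|^2$.

- (A1) Iteration $k$ first tries the step $d$ from (2). It accepts this step if $(\tilde C^k-f(x^k+d))/(q_k(0)-q_k(d))\ge\rho_1$. Here $\rho_1\in(0,1)$, and the nonmonotone reference value satisfies $\tilde C^k\ge f(x^k)$ [6, Lemma 2].
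- (A2) After an accepted step, $\Delta_{k+1}$ is the projection onto $[\Delta_{\min},\Delta_{\max}]$ of a number that is at least $\|F(x^{k+1})\|$ [6, (20) and Lemma 3].
- (A3) With tolerance zero, the algorithm stops exactly when it reaches a stationary point of $f$ on $\Omega$.

In particular, the radii of a run without rejections have bounded ratios.

### 2.2 Some technical results

Iteration (2) is invariant under translations and under multiplication of $F$ by a nonsingular matrix. Until the end of Sect. 3 we therefore take $x^*=0$ and $J(0)=I$, and we discard the trivial case $x^0=0$. For $R>0$, put

$$U:=\{x\in\Omega\mid\|x\|\le R\},\qquad \delta:=\omega R^\nu,\qquad T(x):=P_\Omega\big(x-J(x)^{-1}F(x)\big).$$

**Lemma 1** *Let Assumption 1 hold and $\delta\le1/2$. Then $T$ is defined on $U$, and for $x,y\in U$,*

$$\|T(x)\|\le2\delta\|x\|,\qquad \|T(x)-T(y)\|\le8\delta R^{1-\nu}\|x-y\|^\nu .$$

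*Proof* On $U$ we have $\|J(x)-I\|\le1/2$, so $\|J(x)^{-1}\|\le2$. Put $\mathcal N(x):=x-J(x)^{-1}F(x)$. Integration of (3) gives
$$\|F(y)-F(x)-J(x)(y-x)\|\le\omega\|x-y\|^{1+\nu}.$$
With $y=0$ we obtain $\|\mathcal N(x)\|\le2\delta\|x\|$. Moreover,

$$\mathcal N(x)-\mathcal N(y)=J(x)^{-1}\big[F(y)-F(x)-J(x)(y-x)+(J(x)-J(y))(y-\mathcal N(y))\big].$$

The norm of this vector is at most $2\omega\|x-y\|^\nu(2R+2R)$. It remains to note that $P_\Omega$ is nonexpansive and fixes $0$. □

The projection onto the intersection of two intersecting intervals is the composition of the two projections. Hence (2) can be written as

$$x^{k+1}=x^k+\operatorname{clip}_{\Delta_k}(w^k-x^k),\qquad w^k:=T(x^k). \tag{4}$$

Each coordinate pursues its target with speed at most one. For $a\le b$, the deviation from the motion with a fixed target $z$ is

$$e^{a,b}(z):=x^b-x^a-\operatorname{clip}_{t_b-t_a}(z-x^a).$$

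**Lemma 2** *Let (4) hold for $a\le k<b$, and put $v^k:=w^k-z$.*

(a) *We have*
$$\|e^{a,b}(z)\|^2\le4\sum_{k=a}^{b-1}\frac{\Delta_k}{t_b-t_k}\|v^k\|^2 .$$

(b) *If $\|v^k\|\le V$ for $a\le k<b$, then $\|e^{a,b}(z)\|^2\le12L_nV^2$.*

(c) *If the radii are $\Lambda$-admissible with $\Lambda<\infty$, then*
$$\sum_{k=a+1}^{b}\|e^{a,k}(z)\|^2\le8\Lambda\sum_{k=a}^{b-1}\|v^k\|^2 .$$

*Proof* Put $\theta_k:=t_b-t_k$ and $h_{k,i}:=(|v_i^k|-\theta_{k+1})_+$. We first show that

$$e^{a,b}_i(z)^2\le4\sum_{k=a}^{b-1}h_{k,i}\min\{h_{k,i},\Delta_k\}. \tag{5}$$

Drop the index $i$. After a translation and a reflection, we may assume that $z=0$ and that $e:=x^b-\bar x>0$, where $\bar x:=x^a-\operatorname{clip}_{\theta_a}(x^a)$. The case $x^a<-\theta_a$ is impossible, since it gives $\bar x=x^a+\theta_a\ge x^b$. Thus $\bar x=(x^a-\theta_a)_+$.

The numbers $\psi_k:=(x^k-\theta_k-\bar x)_+$ satisfy $\psi_a=0$, $\psi_b=e$ and $\psi_{k+1}-\psi_k\le2\Delta_k$. If $\psi_{k+1}>\psi_k$, then $x^{k+1}>x^k-\Delta_k$. By (4) this forces $w^k\ge x^{k+1}$, and hence $\psi_{k+1}\le h_k$. In all cases,
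$$\psi_{k+1}^2-\psi_k^2\le2h_k\min\{h_k,2\Delta_k\}.$$
Summation gives (5).

(a) With $h=h_{k,i}$ we have
$$h\min\{h,\Delta_k\}(\Delta_k+\theta_{k+1})\le\Delta_kh(h+\theta_{k+1})\le\Delta_k|v_i^k|^2 .$$
Insert this into (5) and sum over $i$.

(b) Assume $V>0$, and sum (5) over $i$. Steps with $\theta_{k+1}\ge V$ contribute nothing. Each step contributes at most $4\Delta_k\|v^k\|_1\le4\Delta_k\sqrt nV$, so the steps with $\theta_k\le V/\sqrt n$ contribute at most $4V^2$ in total.

For all but two of the remaining steps, $[\theta_{k+1},\theta_k]\subseteq[V/\sqrt n,V]$. Since $\Delta_k/\theta_k\le\ln(\theta_k/\theta_{k+1})$, the weights $\Delta_k/\theta_k$ of the remaining steps have sum at most $2+\frac12\ln n$. The estimate used for (a) now gives the bound $4V^2(3+\frac12\ln n)\le 12L_nV^2$.

(c) Fix $k$ and $i$, and let the end index in (5) vary. The term belonging to $(k,i)$ is nonzero for at most $1+\Lambda|v_i^k|/\Delta_k$ end indices. It never exceeds $4|v_i^k|\min\{|v_i^k|,\Delta_k\}$. Its total is therefore at most $4(1+\Lambda)|v_i^k|^2$. □

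The natural fixed target is $w^a$. We abbreviate

$$e^{a,b}:=e^{a,b}(w^a),\qquad c_{a,b}:=\|\operatorname{clip}_{t_b-t_a}(w^a-x^a)\|.$$

Since $c_{a,k}$ is nondecreasing in $k$,

$$\|x^k-x^a\|\le c_{a,b}+\|e^{a,k}\|\qquad(a\le k\le b). \tag{6}$$

**Lemma 3** *If $a<a'<b$ and $t_b-t_{a'}\le(t_b-t_a)/4$, then*

$$c_{a',b}\le\tfrac14c_{a,b}+\|e^{a,a'}\|+\|w^{a'}-w^a\| .$$

*Proof* Let $y:=w^a-x^a$, $\tau:=t_b-t_a$ and $s:=t_{a'}-t_a\ge3\tau/4$. Then

$$w^{a'}-x^{a'}=(y-\operatorname{clip}_s y)-e^{a,a'}+(w^{a'}-w^a).$$

The $i$th component of $\operatorname{clip}_{\tau-s}(y-\operatorname{clip}_sy)$ has modulus
$$(\min\{|y_i|,\tau\}-s)_+\le\tfrac14\min\{|y_i|,\tau\}.$$
The claim follows because $\operatorname{clip}_{\tau-s}$ is nonexpansive. □

## 3 Local convergence

We treat arbitrary radii in Sect. 3.1 and radii with bounded ratios in Sect. 3.2.

### 3.1 Arbitrary radii

**Theorem 1** *Let Assumption 1 hold, let $x^0\in\Omega$ and $\sum\Delta_k=\infty$. Iteration (2) is well defined, satisfies $\|x^k-x^*\|\le2\|x^0-x^*\|$ and converges to $x^*$ in each of the following cases:*

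(a) *$\omega\|x^0-x^*\|^\nu\le1/(28\sqrt{L_n})$;*

(b) *$\nu=1$ and $\omega\|x^0-x^*\|\le1/5000$.*

*Proof* Take $R:=2\|x^0\|$. We show that, whenever $x^0,\dots,x^{b-1}\in U$ and $a<b$,

$$\|x^b\|\le\|x^a-\operatorname{clip}_{t_b-t_a}(x^a)\|+\tfrac12\max_{a\le k<b}\|x^k\| . \tag{7}$$

This suffices. With $a=0$, induction gives $x^b\in U$ for all $b$. For fixed $a$, the first term vanishes when $b$ is large. Letting $b\to\infty$ and then $a\to\infty$ gives $\limsup\|x^k\|\le\frac12\limsup\|x^k\|$.

(a) Here $\delta\le1/(14\sqrt{L_n})$, so $2\delta\sqrt{12L_n}\le1/2$. Inequality (7) follows from Lemma 1 and Lemma 2(b) with $z=0$.

(b) Now $T$ is Lipschitz on $U$ with constant $\gamma:=8\delta\le1/272$. We prove by induction on $b$ that

$$\|e^{a,b}\|\le\tfrac18c_{a,b}\qquad(a\le b), \tag{8}$$

as long as $x^0,\dots,x^{b-1}\in U$. The case $a=b$ is trivial. Let $a<b$, and assume (8) for all smaller end indices.

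Put $a_0:=a$. Let $a_{j+1}$ be the first index with $t_b-t_{a_{j+1}}\le(t_b-t_{a_j})/4$, and continue until $a_{m+1}=b$. Write $c_j:=c_{a_j,b}$. By (6) and the induction hypothesis,
$$\|x^k-x^{a_j}\|\le2c_j\qquad(a_j\le k<b).$$
For $j<m$, Lemma 3 then gives $c_{j+1}\le(\frac14+\frac18+2\gamma)c_j\le c_j/2$.

Choose the fixed target $z:=w^{a_m}$. For $a_j\le k<a_{j+1}$,

$$\|w^k-z\|\le\gamma\Big(2c_j+\sum_{j'=j}^{m-1}2c_{j'}\Big)\le6\gamma c_j .$$

The weights $\Delta_k/(t_b-t_k)$ of these indices have sum at most $4$, because $t_b-t_k>(t_b-t_{a_j})/4$. Lemma 2(a) yields

$$\|e^{a,b}(z)\|^2\le16\cdot36\,\gamma^2\sum_jc_j^2\le768\,\gamma^2c_0^2 .$$

Hence $\|e^{a,b}\|\le\|e^{a,b}(z)\|+\|z-w^a\|\le34\gamma c_0\le c_0/8$, which proves (8). Finally,

$$\|x^b\|\le\|x^a-\operatorname{clip}_{t_b-t_a}(x^a)\|+\|w^a\|+\tfrac18\|w^a-x^a\| ,$$

and (7) follows from $\|w^a\|\le2\delta\|x^a\|$. □

### 3.2 Radii with bounded ratios

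For $\nu<1$, the map $T$ may expand distances below some length $\eta$. Each time scale can then contribute a displacement of order $\eta$. The main point of the next proof is that these displacements add up like orthogonal vectors.

**Theorem 2** *For every $\nu\in(0,1)$ there is $c_\nu>0$ with the following property. Let Assumption 1 hold, let the radii be $\Lambda$-admissible with $\Lambda<\infty$, and let $x^0\in\Omega$ satisfy*

$$\omega\|x^0-x^*\|^\nu\le c_\nu\Lambda^{-1}L_n^{-(1-\nu)/2}.$$

*Then iteration (2) is well defined, satisfies $\|x^k-x^*\|\le100\|x^0-x^*\|$ and converges to $x^*$.*

*Proof* Put

$$R:=100\|x^0\|,\qquad \gamma:=\frac1{96\Lambda},\qquad \eta:=(8\delta/\gamma)^{1/(1-\nu)}R .$$

A small choice of $c_\nu$ makes $\eta\sqrt{L_n}/R$ smaller than any prescribed positive number depending only on $\nu$. In particular, we may assume $8\delta\le\gamma$. By Lemma 1,

$$\|T(x)-T(y)\|\le\gamma\eta^{1-\nu}\|x-y\|^\nu\le\gamma(\eta+\|x-y\|)\qquad(x,y\in U). \tag{9}$$

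Suppose that $x^0,\dots,x^{b-1}\in U$. Steps 1–3 show that $x^b\in U$. The symbol $C_\nu$ denotes constants depending only on $\nu$.

*Step 1: Choice of scales.* For $a<b$, let $E$ be the root mean square of $\|e^{a,k}\|$ over $a<k\le b$. Lemma 2(c), (6) and (9) give
$$E\le\sqrt{8\Lambda}\,\gamma(\eta+c_{a,b}+E),$$
and so $E\le2\sqrt{8\Lambda}\,\gamma(c_{a,b}+\eta)$.

Every $a'\le b$ with $b-a'\le(b-a)/(4\Lambda)$ satisfies $t_b-t_{a'}\le(t_b-t_a)/4$. There are at least $(b-a)/(4\Lambda)$ such indices. One of them therefore satisfies

$$\|e^{a,a'}\|\le2\sqrt\Lambda\,E\le\tfrac18(c_{a,b}+\eta).$$

Repeating this choice gives indices $0=a_0<\dots<a_{m+1}=b$. Put $p^j:=x^{a_j}$ and $\tau_j:=t_b-t_{a_j}$, so that $\tau_{j+1}\le\tau_j/4$. For $j\le m$, put $z^j:=T(p^j)$ and $c_j:=c_{a_j,b}$.

By (6), $\|p^{j+1}-p^j\|\le2(c_j+\eta)$. For $j<m$, inequality (9) gives $\|z^{j+1}-z^j\|\le3\gamma(c_j+\eta)$, and Lemma 3 gives $c_{j+1}\le(c_j+\eta)/2$. Hence $c_j\le2^{-j}c_0+\eta$.

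Let $j_0$ be the first $j\le m$ with $2^{-j}c_0\le\eta$, and put $j_0:=m+1$ if there is none. For $j<j_0$ we have $\|p^{j+1}-p^j\|\le6\cdot2^{-j}c_0$. Since $c_0\le2\|x^0\|$, it follows that

$$\|p^{j_0}\|\le R/4,\qquad c_j\le2\eta,\qquad \|p^{j+1}-p^j\|\le6\eta\qquad(j_0\le j\le m). \tag{10}$$

*Step 2: A square-root bound.* We claim that

$$\|p^\beta-p^\alpha\|\le C_\nu\,\eta\sqrt{\beta-\alpha}\qquad(j_0\le\alpha<\beta\le m+1). \tag{11}$$

By (10), it suffices to consider $\beta\le m$. Let $s_i^j:=\min\{|z_i^j-p_i^j|,\tau_j\}$, so that $\|s^j\|=c_j$. Define vectors $M^{\alpha,\beta}$ and $D$ by

$$M_i^{\alpha,\beta}:=\max_{\alpha\le j\le\beta}|z_i^j-z_i^\alpha|,\qquad D_i:=\max_{\alpha\le j\le\beta}s_i^j+\max_{\alpha\le j<\beta}|p_i^{j+1}-p_i^j| .$$

Bounding each squared maximum by a sum of squares, we get $\|D\|\le9\eta\sqrt{\beta-\alpha}$ from (10).

We show that $|p_i^\beta-p_i^\alpha|\le M_i^{\alpha,\beta}+3D_i$. If $s_i^j<\tau_j$ for all $j\in[\alpha,\beta]$, pass from $p^\alpha_i$ to $p^\beta_i$ through $z_i^\alpha$ and $z_i^\beta$. Otherwise, let $j$ be the first index in this range with $s_i^j=\tau_j$. Coordinates move with speed at most one, so $|p_i^\beta-p_i^j|\le\tau_j=s_i^j$. This settles the case $j=\alpha$. If $j>\alpha$, pass through $z_i^\alpha$, $z_i^{j-1}$, $p_i^{j-1}$ and $p_i^j$. Consequently,

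$$\|p^\beta-p^\alpha\|\le\|M^{\alpha,\beta}\|+27\eta\sqrt{\beta-\alpha}. \tag{12}$$

Let $\mu_q$ be the largest value of $\|M^{\alpha,\beta}\|$ over $j_0\le\alpha\le\beta\le m$ with $\beta-\alpha\le2^q$. Then $\mu_0\le\eta$. Split an interval of length at most $2^{q+1}$ at an index $h$ into two of length at most $2^q$. We have

$$M_i^{\alpha,\beta}\le\max\{M_i^{\alpha,h},M_i^{h,\beta}\}+|z_i^h-z_i^\alpha| .$$

Together with (9) and (12), this gives

$$\mu_{q+1}\le\sqrt2\,\mu_q+\eta^{1-\nu}\big(\mu_q+27\eta2^{q/2}\big)^\nu .$$

The numbers $u_q:=27+\mu_q/(\eta2^{q/2})$ therefore satisfy $u_{q+1}\le u_q(1+2^{-q(1-\nu)/2})$. Since $\nu<1$, they are bounded by $C_\nu$. Now (11) follows from (12).

*Step 3: Only $O(L_n)$ scales matter.* Let $j_1$ be the first $j\ge j_0$ with $\tau_j<2R$. If $j_1>j_0$, then for $j=j_1-1$ no component of $z^j-p^j$ is truncated. In that case
$$\|p^j\|\le2\|z^j-p^j\|=2c_j\le4\eta .$$
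In either case, (10) gives $\|p^{j_1}\|\le R/4+10\eta$.

Let $j_2$ be the first $j\ge j_1$ with $\tau_j\le R/(4\sqrt n)$. Then $j_2-j_1\le3L_n$ and $\|x^b-p^{j_2}\|\le\sqrt n\,\tau_{j_2}\le R/4$. By (11),

$$\|x^b\|\le R/2+C_\nu\eta\sqrt{L_n}\le R$$

if $c_\nu$ is small enough. Hence all iterates lie in $U$.

*Step 4: Convergence.* The vectors $\bar x^k:=x^0-\operatorname{clip}_{t_k}(x^0)$ vanish for large $k$. Lemma 2(c) with $z=0$ gives

$$\Big(\sum_{k\le b}\|x^k\|^2\Big)^{1/2}\le\Big(\sum_{k}\|\bar x^k\|^2\Big)^{1/2}+2\delta\sqrt{8\Lambda}\,\Big(\sum_{k\le b}\|x^k\|^2\Big)^{1/2}.$$

Since $2\delta\sqrt{8\Lambda}\le1/2$, the series $\sum\|x^k\|^2$ converges. □

## 4 Examples and sharpness

We construct two examples together. Example A has constant radii, except possibly for the first one. Example B has radii of very different sizes. Their iterates are described in Sect. 4.1, the functions in Sect. 4.2, and the consequences in Sect. 4.3.

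Fix $\nu\in(0,1)$, $\lambda\in(0,1]$ and $r\in(0,1/2]$. In this section, $C$ denotes positive constants that depend only on $\nu$ and $\lambda$.

### 4.1 The iterates

The iterates will be points $x^k=x(t_k)$, $0\le k\le N$, on a path whose first coordinate is $r-t$. The other coordinates come in blocks.

A *block* has a rise interval $[t_a,t_b]$ of length $\tau$ and a weight $A\ge\tau$. It consists of $\lceil A^2/\tau^2\rceil$ coordinates of its own, each equal to $(\tau-|t-t_b|)_+$. We say that it *rises* in steps $a,\dots,b-1$. Its norm at the peak time $t_b$ lies in $[A,2A]$. Observe that $x^{k+1}=x^k+\operatorname{clip}_{\Delta_k}(w-x^k)$ for every $w$ such that

$$w\ge x^{k+1}\ \text{on the blocks that rise in step }k,\qquad w=0\ \text{elsewhere}. \tag{13}$$

Let $\vartheta:=\nu/(1-\nu)$ in Example A, and $\vartheta:=\nu$ in Example B. Define

$$R_1:=r,\qquad A_j:=\tfrac1{16}R_j^{1+\vartheta},\qquad \kappa_j:=\tfrac1{16}R_j^{1/(1-\nu)},\qquad R_{j+1}^2:=R_j^2+A_j^2 .$$

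Let $P$ be the last index with $R_P\le1$. For $j\le P$ we have $\kappa_j\le A_j\le R_j/16$ and $R_{j+1}\le2R_j$. In particular, $R_P>1/2$. At most $1+768\varrho^{-2\vartheta}$ of the $R_j$ lie in an interval $[\varrho,2\varrho)$. Summing over $\varrho=2^ir\le1$ gives

$$P\le Cr^{-2\vartheta}. \tag{14}$$

The run consists of $P$ stages. Stage $j$ lasts for the time $\tau_j:=4^{-j}\kappa_1$, with one exception stated below. It is the rise interval of a *main block* $G_j$ of weight $A_j$. In addition, each single step of stage $j$ is the rise interval of a *clock block* of weight $\kappa_j$. The main blocks make the error grow, and the clocks keep the iterates apart. It remains to divide the stages into steps.

*Example A.* Put $\Delta:=4^{-P}\kappa_1$, and divide every stage into steps of radius $\Delta$. Stage 1 begins with one extra step of radius $\lambda\Delta$, so that here $\tau_1:=\kappa_1/4+\lambda\Delta$. Note that $A_j=\kappa_j$ in this example.

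*Example B.* Fix $j$, and write $R=R_j$ and $\kappa=\kappa_j$. Let $S$ be the largest integer with $2^S\kappa\le R$, and put

$$h_s:=2^s\kappa,\qquad b_s:=Rh_s^\nu\quad(0\le s\le S),\qquad K_s:=\lceil(h_s/b_{s-1})^2\rceil\quad(1\le s\le S).$$

Then $\kappa\le b_0\le16\kappa$ and $A_j\le b_S\le1$. Give $G_j$ the *rank* $S$, and subdivide recursively as follows.

- The rise interval of a block of rank $0$ is a single step.
- Let a block of rank $s\ge1$ have a rise interval of length $\tau$. This interval begins with the consecutive rise intervals of $K_s$ new blocks, called its *children*. They have rank $s-1$, weight $b_{s-1}$, and rise intervals of lengths $4^{-i}\kappa\tau$, $i=1,\dots,K_s$. The rest of the interval is a single *closing step*.

The children take a total time of at most $\kappa\tau/3$, so the closing step is longer than $\tau/2$. At the start of the closing step, each child still has at least two thirds of its peak value. Hence

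$$\text{the children have joint norm at least }\tfrac23h_s\text{ at the start of the closing step.} \tag{15}$$

They vanish at all times that are not interior to the rise interval of their parent.

In both examples, $\tau_1\le\kappa_1/2$, $\tau_{j+1}\le\tau_j/4$ and $t_N\le\kappa_1\le r/16$. All weights lie in $[\kappa_1,1]$, so all blocks are well defined. Let $n_0$ be the total number of coordinates.

**Lemma 4** *In both examples, the following statements hold.*

(a) *$1+\ln(n_0+1)\le Cr^{-2\vartheta}$.*

(b) *During stage $j$ we have $\|x(t)\|\ge\frac23R_j$. Moreover, $\frac23\le\|x^N\|\le6$.*

(c) *There is a vector $y^j\ge0$ such that $(y^j)^Tx(t)=1$ throughout stage $j$. It is supported on the first coordinate and on $G_1,\dots,G_j$. It satisfies $\|y^j\|\le3/R_j$, and its part on $G_j$ has norm at most $3/(2R_j)$.*

*Proof* (a) Let $\sigma$ be the smallest radius. There are at most $1/\sigma$ steps. At most two blocks peak at the end of each step, and each block has at most $2\sigma^{-2}$ coordinates. So it suffices to show that $\ln(1/\sigma)\le Cr^{-2\vartheta}$.

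In Example A this follows from (14). In Example B, every step of stage $j$ has radius at least $\frac12\tau_j\prod_{s=1}^S(\kappa4^{-K_s})$. Here $S$ and $\ln(1/\kappa)$ are at most $C\ln(1/r)$, and

$$\sum_{s=1}^SK_s\le S+4R^{-2}\sum_{s=0}^{S-1}h_s^{2-2\nu}\le S+CR^{-2\nu}.$$

The claim follows from (14), $R\ge r$ and $\ln^2(1/r)\le Cr^{-2\nu}$.

(b) The time that remains after stage $j$ is at most $\tau_j/3$. Thus each main block keeps two thirds of its peak value until $t_N$, and the first coordinate stays above $2r/3$. This gives the lower bounds.

At the end of stage $j$, all blocks created in that stage have returned to zero, except for $G_j$ and the clock of the last step. Therefore $\|x^N\|^2\le r^2+8\sum_jA_j^2\le8R_{P+1}^2\le32$.

(c) Let $q$ be the part of the path on the first coordinate and on $G_1,\dots,G_{j-1}$, taken at the start of stage $j$. As in (b), $\|q\|\ge\frac23R_j$. Since $|G_{i+1}|\ge8|G_i|$, the support of $q$ has at most $|G_j|$ elements. Hence $\|q\|_1\le|G_j|^{1/2}\|q\|$. Put

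$$y^j:=\frac1{\|q\|^2}\Big(q+\frac{\|q\|_1}{|G_j|}\mathbf 1_{G_j}\Big).$$

During stage $j$, the coordinates in the support of $q$ fall with unit speed, while those of $G_j$ rise from zero with unit speed. Thus $(y^j)^Tx(t)=1$. Each of the two orthogonal parts of $y^j$ has norm at most $1/\|q\|$. □

### 4.2 The function

**Proposition 1** *In both examples there is a $C^\infty$ map $\Phi:\mathbb R^{n_0}\to\mathbb R^{n_0}$ with the following properties.*

(a) *$\Phi(x)=x$ near $0$, and $\Phi(x)=x-x^N$ near $x^N$.*

(b) *$\|\Phi'(x)-\Phi'(x')\|\le C\|x-x'\|^\nu$ for all $x,x'$.*

(c) *With the radii of Sect. 4.1, iteration (2) for $\Phi$ generates $x^0,\dots,x^N$ on every box that contains these points.*

*Proof* We define *cells*, each consisting of an open ball and a vector $v\ge0$.

*Step cells.* Let step $k$ belong to stage $j$. Its ball $B_k$ has centre $x^k$ and radius $\kappa_{j-1}/3$, where $\kappa_0:=\kappa_1$. Its vector equals $2x^{k+1}$ on the blocks that rise in step $k$, leaving out a block whose closing step is $k$. It vanishes elsewhere.

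This vector has norm at most $C\kappa_j$. That is clear in Example A. In Example B, it involves one clock, at most one block of rank $0$, and at most one block of each rank $s\ge1$. The last of these has not reached its closing step, so its norm is at most $\kappa b_s$, and $\sum_sb_s\le C$.

We also let $B_N$ be the ball with centre $x^N$ and radius $\kappa_P/3$. For $k<k'\le N$, the clock of step $k'-1$ vanishes at $x^k$ and peaks at $x^{k'}$. Its weight is at least three times the radius of $B_k$ and of $B_{k'}$. Hence $B_0,\dots,B_N$ are pairwise disjoint. By Lemma 4(b), none of them contains $0$.

*Block cells* (Example B only). Let $G$ be a block of rank $s\ge1$ with a rise interval of length $\tau$. Its ball has radius $h_s/4$ and is centred at the iterate from which its closing step starts. Its vector is $2\tau\mathbf 1_G$, which has norm at most $4b_s$.

By (15), this ball does not contain $0$, and it contains $x^k$ only if $t_k$ is interior to the rise interval of $G$. Consider two such blocks, neither of which descends from the other. The children of each vanish at the centre belonging to the other, so (15) shows that the two balls are disjoint. Consequently, the block cells whose balls contain a given point belong to one stage and have distinct ranks.

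Since $\kappa_j^{1-\nu}\le R_j$, $\kappa_j\le C\kappa_{j-1}$ and $b_s=R_jh_s^\nu$, every cell of stage $j$ with radius $\varrho$ satisfies

$$\|y^j\|\,\|v\|\le C\varrho^\nu . \tag{16}$$

Let $\varphi(x):=\chi(\|x\|^2)$, where $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. The first two derivatives of $\varphi$ are bounded independently of the dimension. To a cell of stage $j$ with centre $p$, radius $\varrho$ and vector $v$, assign

$$g(x):=\varphi\Big(\frac{x-p}{\varrho}\Big)\,\big((y^j)^T(x-p)\big)\,v .$$

Finally, put

$$\Phi(x):=x+\sum_{\text{cells}}g(x)-\varphi\Big(\frac{3(x-x^N)}{\kappa_P}\Big)x^N .$$

(a) No ball contains $0$, and only $B_N$ contains $x^N$. Each of the finitely many added terms has compact support inside its ball.

(b) Let $d:=\|x-x'\|$. By (16),
$$\|g'(x)-g'(x')\|\le C\min\{\varrho^\nu,\varrho^{\nu-1}d\}.$$
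The difference vanishes unless $x$ or $x'$ lies in the ball of the cell. This leaves at most two step cells, and two families of block cells whose radii are distinct terms of a geometric progression with ratio $2$. Since $0<\nu<1$, the sum over each family is at most $Cd^\nu$.

The last term of $\Phi$ has first and second derivatives bounded by $C$, because $\kappa_P\ge1/C$ and $\|x^N\|\le6$. Its derivative therefore satisfies the same Hölder bound.

(c) Let step $k$ belong to stage $j$. All cells whose balls contain $x^k$ belong to this stage, and their vectors are supported on blocks that rise in step $k$. By Lemma 4(c), $(y^j)^T(x^k-p)=0$ for each of their centres. Therefore

$$\Phi(x^k)=x^k,\qquad \Phi'(x^k)=I+\bar v\,(y^j)^T,\qquad \bar v:=\sum_{\text{cells}}\varphi\Big(\frac{x^k-p}{\varrho}\Big)v .$$

The cells centred at $x^k$ ensure that $\bar v\ge2x^{k+1}$ on all blocks that rise in step $k$. Elsewhere, $\bar v=0$. At most two cells contribute to $\bar v$ on $G_j$, so this part has norm at most $8A_j\le R_j/2$. Lemma 4(c) gives $0\le(y^j)^T\bar v\le3/4$.

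Thus $\Phi'(x^k)$ is nonsingular. Since $(y^j)^Tx^k=1$, the Sherman–Morrison formula shows that the Newton point is

$$x^k-\Phi'(x^k)^{-1}\Phi(x^k)=\frac{\bar v}{1+(y^j)^T\bar v}.$$

It satisfies (13), so the truncated Newton step leads to $x^{k+1}$. This point lies in the box, so the box constraints do not alter the projection. □

### 4.3 Main results

We can now verify the table in the introduction. The notation $\asymp$ means that the ratio of the two sides lies between positive constants independent of $n$.

**Theorem 3** *Fix $\nu\in(0,1)$ and $\Lambda\in[1,\infty)$. Then*

$$\delta^*(n,\nu,\Lambda)\asymp L_n^{-(1-\nu)/2},\qquad \delta^*(n,\nu,\infty)\asymp L_n^{-1/2}.$$

*For $\nu=1$, the number $\delta^*(n,1,\Lambda)$ lies between two positive absolute constants, for all $n$ and all $\Lambda\in[1,\infty]$.*

*Proof* The lower bounds follow from Theorems 1 and 2.

For any $\nu\in(0,1]$, the map $(x_1-|x_1|^{1+\nu},x_2,\dots,x_n)$ satisfies Assumption 1 at $0$ with $\omega=4$. It has a second zero at distance one. Hence $\delta^*\le4$ in all cases. This settles $\nu=1$, and allows us to assume that $n$ is large when $\nu<1$.

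Take $\lambda=1$. Choose $r$ such that $Cr^{-2\vartheta}=L_n$, with $C$ from Lemma 4(a). Then $r\le1/2$ for large $n$, and $n_0+1\le n$. Extend $\Phi$ by the identity in the remaining variables, and start those at zero. Continue the radii after step $N-1$ with the last value.

By Proposition 1, the iteration reaches the zero $x^N\ne0$ and stays there. Its starting point satisfies

$$\omega\|x^0\|^\nu\le Cr^\nu\le CL_n^{-\nu/(2\vartheta)} .$$

In Example A the radii are constant, and the exponent is $(1-\nu)/2$. In Example B the exponent is $1/2$. □

Our last result shows that neither the acceptance test nor the adaptive radius of [6] prevents the behaviour of Example A.

**Theorem 4** *Let $0<\nu<1$. Fix parameters of [6, Algorithm 3] with $\Delta_0\le\Delta_{\max}$ and stopping tolerance zero. For all large $n$, there are a $C^\infty$ map $F$ satisfying Assumption 1 on $\mathbb R^n$, a bounded box with $x^*$ in its interior, and a feasible point $x^0$ with*

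$$\omega\|x^0-x^*\|^\nu\le C\,L_n^{-(1-\nu)/2},$$

*where $C$ depends only on $\nu$ and $\Delta_0/\Delta_{\max}$, such that the following statements hold.*

(a) *The algorithm accepts the projected Newton step in every iteration, and $f$ decreases strictly.*

(b) *It stops at a solution different from $x^*$.*

(c) *Newton's method started at $x^0$ converges to $x^*$.*

*Proof* Take Example A with $\lambda:=\Delta_0/\Delta_{\max}$. Choose $r$ as in the proof of Theorem 3, and extend $\Phi$ to $\mathbb R^{n-1}$.

Replacing $\Phi$ by $\mu\Phi(\cdot/\mu)$ multiplies iterates and radii by $\mu$ and leaves $\omega\|x^0\|^\nu$ unchanged. We choose $\mu$ so that the radii become $\Delta_0,\Delta_{\max},\Delta_{\max},\dots$.

Add one variable $\xi$, and define
$$F(\xi,x):=(W\xi,\Phi(x)),\qquad W\ge1 .$$
Start at $(t_N,x^0)$. The constant $\omega$ does not change, and the initial error is at most $2\|x^0\|$. For every $W$, iteration (2) generates the points $(\xi^k,x^k)$ with $\xi^k=t_N-t_k$. Let $\Omega$ be a bounded box that contains these points and the origin in its interior.

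At step $k$, the actual and the predicted reduction both have the form
$$\tfrac12W^2\big((\xi^k)^2-(\xi^{k+1})^2\big)+\text{a term independent of }W .$$
There are finitely many steps. For large $W$, both reductions are therefore positive at every step, and their quotient is at least $\rho_1$. By (A1), each of these steps is accepted.

For $1\le k<N$ we have $\|F(\xi^k,x^k)\|\ge\xi^k\ge\Delta_{\max}$, so (A2) produces exactly the prescribed radii. For $k<N$ the iterate is interior and $\partial f/\partial\xi>0$, so by (A3) the algorithm does not stop. It stops at the solution $(0,x^N)\ne0$. This proves (a) and (b).

For large $n$, the stated bound on the initial error is below $1/4$. Statement (c) then follows from Lemma 1, applied on $\mathbb R^n$. □

## 5 Final remarks

For Lipschitz Jacobians, the projected Newton iteration converges on a fixed fraction of Newton's ball, however small the trust region is, as long as the radii have divergent sum. For every smaller Hölder exponent this fraction tends to zero with the dimension, at the rates given in Theorem 3. The loss is only logarithmic and our examples need very large dimensions, so they do not conflict with the good numerical results in [6]. We have not optimized the constants.

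After rescaling, all radii in Example B exceed any given $\Delta_{\min}$. A lower bound on the radii alone thus does not secure the larger ball of Theorem 2. These radii are prescribed, however, and are not generated by the rule of [6].

Two questions remain open for $\nu=1$. One is the best constant in Theorem 1(b). The other is whether a ball independent of the dimension and of the conditioning of $J(x^*)$ persists when projected Newton steps are mixed with Cauchy-type steps.
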